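\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\title{On the saddle points\\ of the planar Mahler volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every regular polygon satisfies the first-order optimality conditions for the Mahler volume
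$$\PP(K)=\min_z |K|\,|(K-z)^\circ|,$$
although only the triangle and, among symmetric bodies, the square are minimizers. We ask what the other regular polygons minimize.

Let $p_N=N^2\sin^2(\pi/N)$ be the Mahler volume of the regular $N$-gon. We prove that for $p_N<c\le p_{N+1}$ the set of all planar convex bodies with $\PP<c$ has the homotopy type of the sphere $\Sp^{2N-5}$, and we obtain the analogous result for symmetric bodies. We also construct a continuous deformation which lowers the Mahler volume of every body other than the ellipses and the affinely regular polygons. It follows that Mahler's inequality is the first of an infinite sequence of sharp min--max inequalities, one for each regular polygon. As an application, every symmetric convex body in $\R^d$ has a central planar section whose Mahler volume is at least $p_{2d}$, and this bound is optimal for every Hanner polytope. Without symmetry the optimal bound is $p_{d+1}$.

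\medskip
\noindent{\it Keywords:} Mahler volume, regular polygons, critical point theory, planar sections.
\end{abstract}

\section{Introduction and results}

This paper describes the Mahler volume of planar convex bodies at the levels which lie between its minimum and its maximum. We determine the homotopy type of the sublevel sets, and we find that it changes exactly at the values taken by the regular polygons.

\medskip
\noindent{\bf Notation:}
\medskip

A convex body is a compact convex set with nonempty interior. It is symmetric if $K=-K$. We write $\K$ for the space of convex bodies of $\R^2=\C$, with the Hausdorff distance, and $|K|$ for the area. When $0$ is interior to $K\in\K$, we put
$$K^\circ=\{y:\ x\cdot y\le 1\text{ for all }x\in K\},\qquad M(K)=|K|\,|K^\circ|.$$
For any $K\in\K$, the minimum $\PP(K)$ of $M(K-z)$ over the interior points $z$ is attained at a single point $s(K)$, the Santal\'o point. The function $\PP$ is continuous and affinely invariant, the map $s$ is continuous and commutes with affine maps, and $\PP=M$ on symmetric bodies; see \cite{FMZ,Sc}. An affine image of a regular $N$-gon is called affinely regular. Its Mahler volume is
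$$p_N=N^2\sin^2(\pi/N),\qquad p_3=\tfrac{27}{4}<p_4=8<p_5<p_6=9<\dots<\pi^2 .$$
The words \emph{invariant} and \emph{equivariant}, used alone, refer to the rotations about the origin.

\medskip
\noindent{\bf Minimizers and maximizers:}
\medskip

Mahler \cite{Ma} proved that $\PP\ge p_3$ on $\K$, and that $M\ge p_4$ on symmetric bodies. The equality cases are due to Meyer \cite{Me} and Reisner \cite{R}. Parallelograms are even the only local minimizers among symmetric bodies \cite{BMMR,HHL}. At the other end, ellipses are the only local maximizers \cite{MR2}, and their Mahler volume is $\pi^2$. Meyer and Reisner \cite{MR1} also proved that
\begin{equation}\label{eq:MR}
\PP(K)\le p_N\quad\text{if $K$ is a polygon with at most $N$ vertices,}
\end{equation}
with equality only for affinely regular $N$-gons; see \cite{AFZ} for another proof. The minimization problem in dimension three is treated in \cite{IS,CLXX}, and solutions in all dimensions have been announced in \cite{OAI}. We make no use of these higher-dimensional results.

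\medskip
\noindent{\bf The other critical points:}
\medskip

At the end of their study of local minimizers, Harrell, Henrot and Lamboley \cite{HHL} observe that their first-order conditions hold at all regular symmetric polygons, so that a second variation is needed to discard those with six or more sides. One may ask why these critical points are there. \emph{Are they forced by the topology of the space of convex bodies, and does each of them solve a minimization problem of its own?} We have not found this question in the literature. Our main result answers it.

\begin{theorem}\label{th:level}
Let $N\ge3$ and $p_N<c\le p_{N+1}$. The inclusion of the set of polygons with at most $N$ vertices into $\{K\in\K:\PP(K)<c\}$ is a homotopy equivalence, and both sets have the homotopy type of $\Sp^{2N-5}$.

Let $n\ge2$ and $p_{2n}<c\le p_{2n+2}$. The inclusion of the set of symmetric polygons with at most $2n$ vertices into $\{K\in\K:K=-K,\ M(K)<c\}$ is a homotopy equivalence, and both sets have the homotopy type of $\Sp^{2n-3}$.
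\end{theorem}

The second result says that no other body is critical, whatever its regularity.

\begin{theorem}\label{th:descent}
There is a continuous map $\eta:[0,1]\times\K\to\K$, with $\eta_0=\mathrm{id}$ and each $\eta_t$ equivariant, such that $\PP(\eta_tK)\le\PP(K)$. For $t>0$ the inequality is strict unless $K$ is an ellipse or an affinely regular polygon.
\end{theorem}

Together they give a Mahler inequality for families. Let $E$ be an oriented real vector bundle of rank two over a compact manifold $Y$, with Euler class $\mathrm e(E)$. A \emph{field of convex bodies} is a choice of a convex body $K_y\subset E_y$ which is continuous in local trivializations. The number $\PP(K_y)$ is well defined by affine invariance.

\begin{theorem}\label{th:family}
Assume that $\mathrm e(E)^q\ne0$ in $H^{2q}(Y;\mathbb Q)$ for some $q\ge0$, and let $(K_y)$ be a field of convex bodies in $E$. Put $N=q+3$, or $N=2q+4$ if all the $K_y$ are symmetric. Then
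$$\max_{y\in Y}\PP(K_y)\ge p_N,$$
and in case of equality one of the $K_y$ is an affinely regular $N$-gon.
\end{theorem}

When $Y$ is a point, this is Mahler's theorem with its equality cases. Projective spaces give the minimization problem we were looking for, and Grassmannians give an inequality in every dimension.

\begin{corollary}\label{cor:minmax}
For $N\ge3$, let $\Gamma_N$ be the set of continuous maps $g$ from the unit sphere of $\C^{N-2}$ to $\K$ such that $g(e^{\ii\varphi}u)=e^{\ii\varphi}g(u)$ for all $\varphi$ and $u$. Then
$$\min_{g\in\Gamma_N}\ \max_u\ \PP(g(u))=p_N .$$
\end{corollary}

\begin{corollary}\label{cor:sections}
Let $K\subset\R^d$, $d\ge2$, be a convex body with $0$ in its interior. There is a two-dimensional linear subspace $L$ such that
$$\PP(K\cap L)\ge (d+1)^2\sin^2\frac{\pi}{d+1}.$$
If $K$ is symmetric, there is one such that
$$M(K\cap L)\ge 4d^2\sin^2\frac{\pi}{2d}.$$
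The first constant cannot be improved for any simplex, nor the second for any Hanner polytope. The same statements hold for orthogonal projections.
\end{corollary}

Here the Hanner polytopes are the bodies obtained from symmetric segments by repeated $\ell_1$- and $\ell_\infty$-sums. They include the cube and the cross-polytope.

The plan of the proof of Theorem \ref{th:level} is Mahler's own: remove the vertices of a polygon one at a time, while keeping $\PP$ under control. The difficulty is to do this continuously, for all polygons at once. For this purpose we multiply $\PP$ by a small power of a functional of R\'enyi and Sulanke \cite{RS}, which tends to zero when a vertex disappears. The key point is that this creates no new critical polygon (Proposition \ref{prop:crit}). For $\PP$ itself, the analysis of the first-order conditions on polygons is essentially that of Alexander, Fradelizi and Zvavitch \cite[Section 4]{AFZ}. In the proof of Theorem \ref{th:descent} we preserve convexity as in \cite{HHL}, by multiplying the curvature measure $h''+h$ by a function close to $1$.

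The closest earlier lower bound is that of B\"or\"oczky, Makai, Meyer and Reisner \cite[Corollary 4]{BMMR}, who proved $\PP(K)\ge p_N$ for bodies with $N$-fold rotational symmetry; see Remark \ref{rem:sym}. In Theorem \ref{th:family} no member of the family needs to have such a symmetry. The use of Euler classes and Fourier coefficients to find almost round planar sections goes back to Gromov, Milman \cite{Mi} and Makeev \cite{Mk1}, and our use of them follows Burago, Ivanov and Tabachnikov \cite[Proposition 4.4]{BIT}. These works, as well as \cite{Mk2}, measure roundness by the distance to a disc or an ellipse.

Theorem \ref{th:level} is proved in Section \ref{sect:poly}, Theorem \ref{th:descent} in Section \ref{sect:general}, and the remaining statements in Section \ref{sect:family}.

\section{Reduction to the polygonal case}\label{sect:poly}

\subsection{A formulation in terms of measures}

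Let $\T=\R/2\pi\mathbb Z$, and let $h_K(\theta)=\max_{x\in K}x\cdot e^{\ii\theta}$ be the support function of $K$. Then $\mu_K=h_K''+h_K$ is a nonnegative measure on $\T$. For a polygon, it has an atom at the normal direction of each side, whose mass is the length of that side. We put
$$c_k(\mu)=\int_\T e^{\ii k\theta}\,d\mu(\theta).$$
A rotation of angle $\varphi$ multiplies $c_k$ by $e^{\ii k\varphi}$. By Minkowski's theorem \cite[Section 8.2]{Sc}, the measures $\mu_K$ are exactly the nonnegative measures with $c_1=0$ and $|c_2|<c_0$, and $\mu_K$ determines $K$ up to translation. We denote by $K_\mu$ the body with measure $\mu$ whose Steiner point is $0$. Its support function is the convolution of $\mu$ with a continuous kernel. Hence both $K\mapsto\mu_K$ and $\mu\mapsto K_\mu$ are continuous for the weak topology.

We shall work in the compact convex set
$$\M=\{\mu\ge0:\ c_0(\mu)=1,\ c_1(\mu)=c_2(\mu)=0\},$$
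whose topology is given by the invariant norm $\|\mu\|=\sum_{k\ge0}2^{-k}|c_k(\mu)|$. We write $\PP(\mu)=\PP(K_\mu)$. Let $\mathcal S$ be the convex cone of positive definite symmetric $2\times2$ matrices.

\begin{lemma}\label{lem:petty}
The map $(z,S,\mu)\mapsto z+SK_\mu$ is a homeomorphism from $\R^2\times\mathcal S\times\M$ onto $\K$.
\end{lemma}

\begin{proof}
By Petty's theorem \cite{P,GP}, the perimeter of $TK$, $T\in SL_2(\R)$, has a minimizer $T$, which is unique up to left multiplication by a rotation and is characterized by $c_2(\mu_{TK})=0$. With the polar decomposition and a scaling, this shows that our continuous map is bijective. The bodies $K_\mu$, $\mu\in\M$, form a compact family and have $0$ in their interior. So if $z_n+S_nK_{\mu_n}$ converges in $\K$, then $z_n$, $S_n$ and $S_n^{-1}$ are bounded. This gives the continuity of the inverse.
\end{proof}

We denote by $\bar\mu(K)\in\M$ the third coordinate of $K$. The map $\bar\mu$ is continuous and equivariant, and $\PP(\bar\mu(K))=\PP(K)$. Symmetric bodies correspond to $z=0$ and $\pi$-periodic $\mu$. Polygons with at most $k$ vertices correspond to the compact set
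$$\Sigma_k=\{\mu\in\M:\ \supp\mu\text{ has at most $k$ points}\}.$$
Note that $\Sigma_2$ is empty. The next lemma is a form of Carath\'eodory's theorem on trigonometric moments \cite{Ca}.

\begin{lemma}\label{lem:sphere}
Let $k\ge3$ and $\gamma_k=(c_3,\dots,c_k)$. Then $\gamma_k/|\gamma_k|$ is a homeomorphism from $\Sigma_k$ onto the unit sphere $\Sp^{2k-5}$ of $\C^{k-2}$. Consequently there is an equivariant retraction $r_k$ of the open set $\{\gamma_k\neq0\}\subset\M$ onto $\Sigma_k$.
\end{lemma}

\begin{proof}
The set $D=\gamma_k(\M)$ is compact and convex. Small perturbations of $d\theta/2\pi$ show that $0$ is interior to it. We claim that $\gamma_k(\mu)\in\partial D$ if and only if $\mu\in\Sigma_k$.

If $\mu\in\Sigma_k$ has atoms $\theta_j$, the integral of $\prod_j(1-\cos(\theta-\theta_j))$ against a measure of $\M$ defines a nonnegative affine function on $D$. This function is positive at $0$ and vanishes at $\gamma_k(\mu)$, so $\gamma_k(\mu)\in\partial D$. Conversely, if $\gamma_k(\mu)\in\partial D$, then $(c_1,\dots,c_k)(\mu)$ is a boundary point of the set of moments of all probability measures. A supporting hyperplane yields a nonzero, nonnegative trigonometric polynomial of degree at most $k$ which vanishes on $\supp\mu$. It has at most $k$ distinct zeros, so $\mu\in\Sigma_k$.

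If two elements of $\Sigma_k$ have the same image, their difference has at most $2k$ atoms and $c_{-k}=\dots=c_k=0$, so it vanishes by Vandermonde's determinant. Thus $\gamma_k:\Sigma_k\to\partial D$ is a homeomorphism, and it remains to project radially. Finally, $r_k(\mu)$ is the element of $\Sigma_k$ at which $\gamma_k/|\gamma_k|$ takes the same value as at $\mu$.
\end{proof}

For $k\geq3$ we put $\Pi_k=\Sigma_k\setminus\Sigma_{k-1}$. A $k$-gon will always be convex and have exactly $k$ vertices. The $k$-gons form a smooth manifold, with the vertices as local coordinates.

\begin{lemma}\label{lem:slice}
The set $\Pi_k$ is a smooth submanifold of the manifold of $k$-gons modulo translations. If $F$ is a smooth, affinely invariant function of a $k$-gon, every critical point of $F|_{\Pi_k}$ is a critical point of $F$.
\end{lemma}

\begin{proof}
In terms of the edge vectors $\zeta_j\in\C$, we have $c_0=\sum|\zeta_j|$, $c_2=-\sum\zeta_j^2/|\zeta_j|$ and $c_4=\sum\zeta_j^4/|\zeta_j|^3$. Apply the linear maps $z\mapsto z+t(az+b\bar z)$, where $a\in\R$ and $b\in\C$. At a point of $\Pi_k$, the derivatives at $t=0$ are
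$$\dot c_0=a,\qquad \dot c_2=-\tfrac32\,b+\tfrac12\,c_4\,\bar b .$$
Since $|c_4|\le1$, the map $(a,b)\mapsto(\dot c_0,\dot c_2)$ is invertible. Hence $\Pi_k$ is a regular level set of $(c_0,c_2)$, and its tangent space has a complement on which $dF$ vanishes.
\end{proof}

\subsection{Critical points of a penalized functional}

Let $K$ be a $k$-gon with $0$ in its interior and vertices $x_i$, $i\in\mathbb Z/k\mathbb Z$, in counterclockwise order. Writing $[\cdot,\cdot]$ for the determinant, we put
$$\ell_i=[x_i,x_{i+1}],\qquad v_i=\frac{x_{i+1}-x_i}{\ell_i},\qquad m_i=[v_{i-1},v_i].$$
The vector $v_i$ is characterized by
\begin{equation}\label{eq:constraint}
[x_i,v_i]=1,\qquad [x_{i+1},v_i]=1,
\end{equation}
so the $v_i$ are the vertices of $K^\circ$ turned by a right angle. Thus $\ell_i,m_i>0$. Since $[x_i,v_i-v_{i-1}]=0$, we have
\begin{equation}\label{eq:rec}
x_{i+1}-x_i=\ell_iv_i,\qquad v_i-v_{i-1}=-m_ix_i .
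\end{equation}
If $\Delta_i$ is the area of the triangle $x_{i-1}x_ix_{i+1}$, then
\begin{equation}\label{eq:areas}
2|K|=\sum\ell_i,\qquad 2|K^\circ|=\sum m_i,\qquad 2\Delta_i=\ell_{i-1}\ell_im_i .
\end{equation}

\begin{lemma}\label{lem:regular}
If all the $\ell_i$ are equal and all the $m_i$ are equal, then $K$ is affinely regular.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $x_{i+1}+x_{i-1}=(2-\ell m)x_i$. So the linear map which sends $(x_0,x_1)$ to $(x_1,x_2)$ sends each $x_i$ to $x_{i+1}$. It has finite order and determinant $1$, and is therefore a rotation for some Euclidean structure.
\end{proof}

We now define, on all $k$-gons, the affinely invariant function
$$F_\tau(K)=\log\PP(K)+\tau\sum_i\log\frac{\Delta_i}{|K|}.$$
It is smooth. Indeed $|(K-z)^\circ|=\frac12\int_\T(h_K-z\cdot e^{\ii\theta})^{-2}d\theta$ has a positive definite Hessian in $z$, and it is a smooth function of $z$ and of the vertices by \eqref{eq:areas}. So $s(K)$ is smooth by the implicit function theorem.

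\begin{proposition}\label{prop:crit}
If $0\le\tau<1/k$, every $k$-gon which is a critical point of $F_\tau$ is affinely regular.
\end{proposition}

\begin{proof}
Let $K$ be critical, with $s(K)=0$. Near $K$, consider
$$G=(1-k\tau)\log\sum\ell_i+\log\sum m_i+\tau\sum(2\log\ell_i+\log m_i).$$
By \eqref{eq:areas}, $G-F_\tau$ equals $\log(M/\PP)$ up to a constant, and this is minimal at $K$. So $dG=0$ at $K$. We have $dG=\sum\alpha_i\,d\ell_i+\sum\beta_i\,dm_i$, where
\begin{equation}\label{eq:ab}
\alpha_i=\alpha+\frac{2\tau}{\ell_i},\quad \beta_i=\beta+\frac{\tau}{m_i},\qquad \alpha=\frac{1-k\tau}{2|K|}>0,\quad \beta=\frac1{2|K^\circ|}>0 .
\end{equation}

Regard the $x_i$ and the $v_i$ as independent variables subject to \eqref{eq:constraint}. These constraints have independent differentials, because $x_i$ and $x_{i+1}$ are linearly independent. With Lagrange multipliers $a_i$ and $b_i$ for the two constraints, the variations of $x_i$ and of $v_i$ give
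\begin{align*}
\alpha_ix_{i+1}-\alpha_{i-1}x_{i-1}&=a_iv_i+b_{i-1}v_{i-1},\\
\beta_{i+1}v_{i+1}-\beta_iv_{i-1}&=-a_ix_i-b_ix_{i+1}.
\end{align*}
Using \eqref{eq:rec}, we expand the first equation in the basis $(v_{i-1},v_i)$ and the second in the basis $(x_i,x_{i+1})$. This gives two expressions for each multiplier:
\begin{equation}\label{eq:mult}
\begin{aligned}
a_i&=\alpha_i\ell_i-\frac{\alpha_i-\alpha_{i-1}}{m_i}=\beta_im_i+\frac{\beta_{i+1}-\beta_i}{\ell_i},\\
b_i&=\alpha_i\ell_i+\frac{\alpha_{i+1}-\alpha_i}{m_{i+1}}=\beta_{i+1}m_{i+1}-\frac{\beta_{i+1}-\beta_i}{\ell_i}.
\end{aligned}
\end{equation}

We now interlace the data of $K$ and $K^\circ$. With indices $j\in\mathbb Z/2k\mathbb Z$, put
$$(\sigma_{2i},g_{2i})=(m_i,\beta_i),\qquad(\sigma_{2i+1},g_{2i+1})=(\ell_i,\alpha_i),$$
$$w_j=g_j\sigma_j,\qquad D_j=\frac{g_{j+1}-g_{j-1}}{\sigma_j}.$$
The two lines of \eqref{eq:mult} are the cases $j=2i$ and $j=2i+1$ of the single equation
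$$w_{j+1}-w_j=D_j+D_{j+1}.$$
Therefore
\begin{equation}\label{eq:sum}
\sum_j(w_{j+1}-w_j)^2=\sum_j(D_j+D_{j+1})(w_{j+1}-w_j)=\sum_j\frac{(g_{j+1}-g_{j-1})(w_{j+1}-w_{j-1})}{\sigma_j}.
\end{equation}
By \eqref{eq:ab}, for the indices of a given parity, $g_j$ is a fixed nonincreasing function of $\sigma_j$, and $w_j$ is a fixed strictly increasing function of $\sigma_j$. So every term of the last sum in \eqref{eq:sum} is nonpositive, and all the $w_j$ are equal. It follows that $\ell_i$ and $m_i$ do not depend on $i$, and Lemma \ref{lem:regular} applies.
\end{proof}

\begin{lemma}\label{lem:proper}
For $\tau>0$ and $R\in\R$, the set $\{\mu\in\Pi_k:F_\tau(\mu)\ge-R\}$ is compact.
\end{lemma}

\begin{proof}
On $\M$, both $\PP$ and $|K_\mu|$ lie between positive constants. Moreover $\Delta_i\le|K_\mu|$. So on the set in question all the $\Delta_i$ are bounded below by some $\delta>0$. If $\theta_i$ are the atoms of $\mu$, then
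$$2\Delta_i=\mu(\{\theta_{i-1}\})\,\mu(\{\theta_i\})\,\sin(\theta_i-\theta_{i-1}).$$
Thus the masses of the atoms and the gaps between them are at least $2\delta$. Every limit point in $\Sigma_k$ therefore belongs to $\Pi_k$, where $F_\tau$ is continuous.
\end{proof}

\subsection{Proof of Theorem \ref{th:level}}

We first prove an equivariant statement, which will be used again in Section \ref{sect:family}.

\begin{proposition}\label{prop:push}
Let $N\ge3$, $c\le p_{N+1}$ and $X=\{\mu\in\M:\PP(\mu)<c\}$. For every compact invariant set $\A\subset X$ there is a continuous map $H:[0,1]\times\A\to X$ such that
\begin{equation}\label{eq:adm}
H_0=\mathrm{id},\qquad\text{each $H_t$ is equivariant},\qquad H_t=\mathrm{id}\ \text{ on }\A\cap\Sigma_N,
\end{equation}
and $H_1(\A)\subset\Sigma_N$.
\end{proposition}

\begin{proof}
Call a homotopy in $X$ \emph{admissible} if it satisfies \eqref{eq:adm}. Since $H_1(\A)$ is again compact and invariant, admissible homotopies can be concatenated. We shall use the following observation twice. Given a compact set in $X$, there is $\delta>0$ such that its $\delta$-neighborhood in $\M$ lies in $X$. Let $f$ be a continuous equivariant map from a compact invariant part of this set to $\M$, which moves points by less than $\delta$ and fixes those of $\Sigma_N$. Then the linear homotopy $(1-t)\mu+tf(\mu)$ is admissible.

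\medskip
\noindent{\bf $\bullet$ Step 1: From convex bodies to polygons.}

Let $\delta$ be associated with $\A$. Since $c<\pi^2$, the measure $d\theta/2\pi$ is not in $\A$. By compactness there is $J$ such that $\gamma_J$ does not vanish on $\A$. Fix an integer $n\ge1$. For $3\le j\le J$ and $c_j(\mu)\ne0$, consider the circumscribed polygon
$$Q_j(\mu)=\Big\{x:\ x\cdot e^{\ii\theta}\le h_{K_\mu}(\theta)\ \text{ for all $\theta$ with }\ e^{\ii jn\theta}=\big(c_j(\mu)/|c_j(\mu)|\big)^n\Big\}.$$
The $jn$ directions used here are equally spaced and rotate with $\mu$. So $Q_j$ is continuous, equivariant and uniformly bounded on $\{c_j\ne0\}$. The Minkowski combination
$$Q(\mu)=\sum_{j=3}^J\frac{|c_j(\mu)|^2}{|\gamma_J(\mu)|^2}\,Q_j(\mu),$$
in which the terms with $c_j(\mu)=0$ are omitted, is then continuous and equivariant on $\A$. It has at most $nJ^2$ sides. The functions $h_{K_\mu}$ are uniformly bounded and uniformly Lipschitz, so $Q(\mu)\to K_\mu$ uniformly as $n\to\infty$. By continuity of $\bar\mu$ and compactness, we can choose $n$ so that $\|\bar\mu(Q(\mu))-\mu\|<\delta$ on $\A$.

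Let $\chi:\M\to[0,1]$ be continuous, invariant, equal to $1$ on $\Sigma_N$, and supported in the open set where $r_N$ is defined and $\|r_N(\mu)-\mu\|<\delta$. The observation applies to
$$f(\mu)=\chi(\mu)\,r_N(\mu)+(1-\chi(\mu))\,\bar\mu(Q(\mu)),$$
which takes its values in $\Sigma_{N+nJ^2}$.

It now suffices to show that, for $k>N$, a nonempty compact invariant set $\A\subset X\cap\Sigma_k$ can be moved into $\Sigma_{k-1}$ by an admissible homotopy.

\medskip
\noindent{\bf $\bullet$ Step 2: A vector field on the $k$-gons.}

Fix $\tau=1/(2k)$ and an invariant Riemannian metric on $\Pi_k$. Since $c\le p_k$, the set $X$ contains no affinely regular $k$-gon. A convex combination of $F_0$ and $F_\tau$ is equal to $F_{\tau'}$ for some $\tau'\in[0,\tau]$. By Proposition \ref{prop:crit} and Lemma \ref{lem:slice}, no convex combination of $\nabla F_0$ and $\nabla F_\tau$ vanishes at any point of $X\cap\Pi_k$. Hence the vector field
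$$-\frac{\nabla F_0}{|\nabla F_0|}-\frac{\nabla F_\tau}{|\nabla F_\tau|}$$
is smooth and invariant there, and both functions have negative derivative along it. Multiplying by a positive function, we obtain a smooth invariant field $V$ on $X\cap\Pi_k$ with
$$d\PP(V)<0,\qquad dF_\tau(V)=-1 .$$
By Lemma \ref{lem:proper}, a forward trajectory stays in a compact subset of $X\cap\Pi_k$ during any bounded time interval. So the flow $\phi_t$ of $V$ exists for all $t\ge0$.

\medskip
\noindent{\bf $\bullet$ Step 3: Removing a vertex.}

The set $\B=\{\mu\in\Sigma_k:\PP(\mu)\le\max_\A\PP\}$ is a compact subset of $X$. Let $\delta$ be associated with it. As $R\to\infty$, the compact sets
$$\B_R=\B\setminus\{\mu\in\Pi_k:F_\tau(\mu)>-R\}$$
decrease to $\B\cap\Sigma_{k-1}$. So we can fix $R$ such that $r_{k-1}$ is defined on $\B_R$ and moves its points by less than $\delta$. For $\mu\in\A$, put
$$H_t(\mu)=\phi_{t(F_\tau(\mu)+R)}(\mu)\quad\text{if $\mu\in\Pi_k$ and $F_\tau(\mu)\ge-R$},$$
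and $H_t(\mu)=\mu$ otherwise. This map is continuous, because it is continuous over $\A\cap\Pi_k$ and is the identity outside a compact subset of $\Pi_k$. It is admissible, and $H_1(\A)\subset\B_R$. We conclude by applying the observation to $f=r_{k-1}$.
\end{proof}

\noindent{\bf $\bullet$ Nonsymmetric case of Theorem \ref{th:level}.}
Let $p_N<c\le p_{N+1}$. Then $\Sigma_N\subset X$ by \eqref{eq:MR}. Consider a continuous map from a closed ball of any dimension to $X$ which sends the boundary into $\Sigma_N$. Applying Proposition \ref{prop:push} to the union of the rotations of its image, we deform it into $\Sigma_N$ while keeping the boundary fixed. So the inclusion $\Sigma_N\subset X$ is a weak homotopy equivalence.

The space $X$ is open in a convex subset of a normed space. It is therefore an absolute neighborhood retract, and has the homotopy type of a CW complex \cite{Mil}. The space $\Sigma_N$ is a sphere of dimension $2N-5$ by Lemma \ref{lem:sphere}. By Whitehead's theorem, the inclusion is a homotopy equivalence. Lemma \ref{lem:petty} identifies the inclusion in the statement with the product of this one by the contractible space $\R^2\times\mathcal S$. \qed

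\medskip
\noindent{\bf $\bullet$ Symmetric case of Theorem \ref{th:level}.}
Let $p_{2n}<c\le p_{2n+2}$, so that $\Sigma_{2n}\subset X$, and use Proposition \ref{prop:push} with $N=2n+1$. Equivariant maps preserve the convex set of $\pi$-periodic measures, and a $\pi$-periodic element of $\Sigma_{2n+1}$ belongs to $\Sigma_{2n}$. The previous argument thus applies to the $\pi$-periodic parts of $\Sigma_{2n}$ and $X$. By Lemma \ref{lem:sphere} and equivariance, the first of these is homeomorphic to the unit sphere in the coordinates $c_4,c_6,\dots,c_{2n}$, which is $\Sp^{2n-3}$. \qed

\begin{remark}\label{rem:sym}
Proposition \ref{prop:push} requires no lower bound on $c$. For $N=3$ and $c=p_3$ the set $X\cap\Sigma_3$ is empty, so $X$ is empty, which is Mahler's inequality. For $N\ge4$, a body with $N$-fold rotational symmetry and $\PP<p_N$ would be deformed into a polygon with the same symmetry and fewer than $N$ vertices. This recovers the inequality of \cite[Corollary 4]{BMMR}.
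\end{remark}

\section{The case of arbitrary convex bodies}\label{sect:general}

The approximation in Step 1 may increase $\PP$ slightly, so Theorem \ref{th:descent} needs a different argument. In this section we work with $M$ on the set $\K_0$ of bodies having $0$ in their interior.

\subsection{A descent direction for the functional}

Let $K\in\K_0$, $h=h_K$ and $\mu=h''+h$. We recall that
\begin{equation}\label{eq:AB}
|K|=\frac12\int_\T h\,d\mu=\frac12\int_\T(h^2-h'^2)\,d\theta,\qquad |K^\circ|=\frac12\int_\T h^{-2}d\theta .
\end{equation}
Thus
$$\lambda=\frac{h\,\mu}{2|K|},\qquad \nu=\frac{h^{-2}\,d\theta}{2|K^\circ|}$$
are probability measures, and they depend continuously on $K$.

If $\xi$ is a signed measure with $\xi(\T)=0$, there is a unique Lipschitz function $u=\mathcal G\xi$ on $\T$ such that
$$(h^2u')'=\xi,\qquad \int_\T u\,d\lambda=0 .$$
Indeed, $h^2u'$ must be the primitive of $\xi$ whose integral against $h^{-2}d\theta$ is zero. In particular $|h^2u'|\le|\xi|(\T)$. Since $u$ vanishes somewhere,
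\begin{equation}\label{eq:green}
\|\mathcal G\xi\|_{W^{1,\infty}}\le C\,|\xi|(\T),
\end{equation}
where $C$ depends only on a lower bound for $h$. By Ascoli's theorem and uniqueness, $\mathcal G\xi$ converges uniformly when $K$ converges in $\K_0$ and $\xi$ converges weakly with bounded total variation. We define
$$U=\mathcal G(\lambda-\nu),\qquad f=-\mathcal G(U\lambda),\qquad \rho(K)=\int_\T U^2\,d\lambda .$$
The functions $U$ and $f$ depend continuously on $K$ in the uniform norm.

\begin{proposition}\label{prop:descent}
For every compact set $\mathcal C\subset\K_0$ there is $t_0>0$ such that, for $K\in\mathcal C$ and $0\le t\le t_0$, the function $h(1+tf)$ is the support function of a body $\Phi_tK\in\K_0$, and
$$M(\Phi_tK)\le e^{-t\rho(K)}M(K).$$
The body $\Phi_tK$ depends continuously on $(t,K)$ and equivariantly on $K$. It equals $K$ if $\rho(K)=0$.
\end{proposition}

\begin{proof}
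The functions $h$ and $f$ are Lipschitz, with derivatives of bounded variation. The product rule gives $(hf)''+hf=f\mu+h^{-1}(h^2f')'$. So $h_t=h(1+tf)$ satisfies
$$h_t''+h_t=\Big(1+tf-\frac{tU}{2|K|}\Big)\mu .$$
For small $t$, uniformly on $\mathcal C$, this measure is nonnegative and $h_t>0$. Hence $\Phi_tK$ is well defined. Expanding \eqref{eq:AB}, we obtain, uniformly on $\mathcal C$,
$$\log M(\Phi_tK)=\log M(K)+2t\int_\T f\,d(\lambda-\nu)+O\big(t^2\|f\|_{W^{1,\infty}}^2\big).$$
Two integrations by parts give
$$\int_\T f\,d(\lambda-\nu)=-\int_\T h^2f'U'\,d\theta=-\int_\T U^2\,d\lambda=-\rho(K).$$
Moreover $\|f\|^2_{W^{1,\infty}}\le C^2\rho(K)$, by \eqref{eq:green} and the Cauchy--Schwarz inequality. The estimate follows for small $t_0$. The last assertions follow from the construction.
\end{proof}

\subsection{The optimality conditions}

\begin{proposition}\label{prop:stationary}
If $K\in\K_0$ and $\rho(K)=\rho(K^\circ)=0$, then $K$ is an ellipse or an affinely regular polygon.
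\end{proposition}

\begin{proof}
An \emph{edge} of $K$ is a maximal nontrivial segment in $\partial K$. Edges correspond to the atoms of $\mu$. A \emph{corner} is a boundary point with more than one outer normal. Corners correspond to the components of $\T\setminus\supp\mu$, which are the interiors of their arcs of normals. An edge and a corner are \emph{incident} if the corner is an endpoint of the edge. Each edge is incident with at most two corners, and each corner with at most two edges.

To an edge $e$ with normal $\theta$, and to a corner $x$ with open arc of normals $I$, we give the weights
$$\lambda(\{\theta\})=\frac{|\conv(0,e)|}{|K|}\qquad\text{and}\qquad\nu(I)=\frac{|\conv(0,x^*)|}{|K^\circ|},$$
where $x^*=\{y\in K^\circ:x\cdot y=1\}$. Polarity exchanges edges and corners, and preserves incidence and weights.

\medskip
\noindent{\bf $\bullet$ Step 1: A mean value property.}

Since $\rho(K)=0$, the continuous function $U$ vanishes on $\supp\mu$. The function $W=h^2U'$ has bounded variation, and $W'=\lambda-\nu$. On a component $I=(a,b)$ of $\T\setminus\supp\mu$ we have $W(\theta)=W(a^+)-\nu((a,\theta))$, so
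$$0=U(b)-U(a)=2|K^\circ|\int_IW\,d\nu=2|K^\circ|\,\nu(I)\Big(W(a^+)-\tfrac12\nu(I)\Big).$$
Hence $W(a^+)=\frac12\nu(I)$ and $W(b^-)=-\frac12\nu(I)$. If $\theta\in\supp\mu$ is not the left endpoint of a component, the zeros of $U$ accumulate at $\theta$ from the right, and so $W(\theta^+)=0$. The same holds on the other side.

Now $\lambda(\{\theta\})=W(\theta^+)-W(\theta^-)$. We conclude that \emph{the weight of an edge is half the sum of the weights of the corners incident with it}. (For polygons, this is the first-order condition found in \cite{HHL}.) Since $\rho(K^\circ)=0$, the same statement holds with edges and corners exchanged.

\medskip
\noindent{\bf $\bullet$ Step 2: Conclusion.}

Suppose that $K$ has a corner. The weights are positive and their sum is at most $2$. So there is a largest weight $\omega$, carried by finitely many edges and corners. By Step 1, each of these is incident with exactly two others, both of weight $\omega$. Starting from one of them and moving counterclockwise along $\partial K$, we therefore meet edges and corners of weight $\omega$ alternately, and we go all the way around in finitely many steps. Thus $K$ is a polygon in which all the $\ell_i$ are equal and all the $m_i$ are equal. It is affinely regular by Lemma \ref{lem:regular}.

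If $K$ has no corner, then $\supp\mu=\T$, so $U=0$ and $\lambda=\nu$. This means that $h''+h$ is a constant multiple of $h^{-3}$. Hence $h$ is smooth and
$$(h^2)'''+4(h^2)'=2h^{-2}\big(h^3(h''+h)\big)'=0 .$$
So $h^2$ is a positive quadratic form in $(\cos\theta,\sin\theta)$, and $K$ is an ellipse.
\end{proof}

\subsection{Proof of Theorem \ref{th:descent}}

When $\mu$ ranges over $\M$, the body $K=K_\mu-s(K_\mu)$ ranges over a compact subset of $\K_0$. Choose $t_0$ for this set as in Proposition \ref{prop:descent}. Then decrease $t_0$ so that it also serves for the compact set of all the bodies $(\Phi_tK)^\circ$. Put
$$\Psi_tK=\big(\Phi_t((\Phi_tK)^\circ)\big)^\circ\quad(0\le t\le t_0),\qquad \eta_t(\mu)=\bar\mu(\Psi_{tt_0}K)\quad(0\le t\le1).$$
This is a continuous equivariant deformation of $\M$ with $\eta_0=\mathrm{id}$. Since polarity preserves $M$,
$$\PP(\eta_t(\mu))\le M(\Psi_{tt_0}K)\le M(\Phi_{tt_0}K)\le M(K)=\PP(\mu).$$
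Suppose that equality holds throughout for some $t>0$. The last inequality gives $\rho(K)=0$, so that $\Phi_{tt_0}K=K$. The middle one then gives $\rho(K^\circ)=0$, and Proposition \ref{prop:stationary} applies. Finally, we extend $\eta$ to $\K$ through Lemma \ref{lem:petty}, by setting $\eta_t(z+SK_\mu)=z+SK_{\eta_t(\mu)}$. \qed

\section{The case of families}\label{sect:family}

\subsection{Proof of Theorem \ref{th:family}}

A Euclidean metric makes $E$ a Hermitian line bundle. To a unit vector $u\in E_y$ we associate $K_u=\{z\in\C:zu\in K_y\}\in\K$, so that $K_{e^{\ii\varphi}u}=e^{-\ii\varphi}K_u$.

Suppose that $\PP(K_y)\le p_N$ for all $y$, and that no $K_y$ is an affinely regular $N$-gon. Ellipses and the other affinely regular polygons do not have Mahler volume $p_N$. So Theorem \ref{th:descent} gives $\PP(\eta_1K_u)<p_N$ for every $u$. For $N=3$ this contradicts Remark \ref{rem:sym}.

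For $N\ge4$, we apply Proposition \ref{prop:push}, with $N-1$ in place of $N$ and $c=p_N$, to the compact invariant set of the measures $\bar\mu(\eta_1K_u)$. We obtain measures $\mu_u\in\Sigma_{N-1}$, depending continuously on $u$, with
$$c_j(\mu_{e^{\ii\varphi}u})=e^{-\ii j\varphi}c_j(\mu_u).$$
Hence $c_j(\mu_u)\,u^{\otimes j}$ depends only on $y$, and defines a continuous section of the complex line bundle $E^{\otimes j}$. By Lemma \ref{lem:sphere}, the sections with $3\le j\le N-1$ have no common zero.

If $N=q+3$, there are $q$ of these sections. In the symmetric case $\mu_u$ is $\pi$-periodic by equivariance, so the sections of odd index vanish identically. Again $q$ sections remain, those with $j=4,6,\dots,2q+2$. For $q=0$ this is already absurd. For $q\ge1$, we have found a nowhere vanishing section of a sum $E^{\otimes j_1}\oplus\dots\oplus E^{\otimes j_q}$. Its Euler class $j_1\cdots j_q\,\mathrm e(E)^q$ must be zero, contrary to the hypothesis. \qed

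\subsection{Proof of Corollaries \ref{cor:minmax} and \ref{cor:sections}}

\noindent{\bf $\bullet$ The min--max formula.}
For $g\in\Gamma_N$, the body $\{zu:z\in g(\bar u)\}$ depends only on the complex line spanned by $u$. This defines a field of convex bodies in the tautological bundle over $\C\mathrm P^{N-3}$, for which $\mathrm e^{N-3}\ne0$. So $\max\PP\circ g\ge p_N$ by Theorem \ref{th:family}.

Conversely, write $u=(u_3,\dots,u_N)$. By Lemma \ref{lem:sphere}, there is a unique $\mu\in\Sigma_N$ such that $\gamma_N(\mu)$ is a positive multiple of $(u_3^3,\dots,u_N^N)$. The map $g(u)=K_\mu$ belongs to $\Gamma_N$, and $\PP\circ g\le p_N$ by \eqref{eq:MR}. \qed

\medskip
\noindent{\bf $\bullet$ Sections and projections.}
The manifold $Y$ of oriented planes in $\R^d$ is the quadric $\{\sum z_j^2=0\}\subset\C\mathrm P^{d-1}$, which has complex dimension $d-2$ and degree $2$. Up to orientation, its tautological plane bundle $E$ is the restriction of the tautological line bundle. Hence $\mathrm e(E)^{d-2}$ takes the value $\pm2$ on the fundamental class. The sections of $K$ form a field of convex bodies in $E$, and so do its projections. Theorem \ref{th:family} with $q=d-2$ gives the lower bounds $p_{d+1}$ and $p_{2d}$.

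The planar sections and projections of a simplex have at most $d+1$ vertices, so the first bound is optimal by \eqref{eq:MR}.

Let now $\|\cdot\|$ be the norm of a Hanner polytope in $\R^d$. For every linear map $T:\R^2\to\R^d$, the function $x\mapsto\|Tx\|$ is the support function of a possibly degenerate polygon with at most $2d$ vertices. This is clear for $d=1$. The general case follows by induction: an $\ell_\infty$-sum leads to the convex hull of two such polygons, an $\ell_1$-sum leads to their Minkowski sum, and in the plane the number of vertices is subadditive under both operations. So the central planar sections of a Hanner polytope have at most $2d$ vertices. The same holds for projections, because the polar of a Hanner polytope is a Hanner polytope. We conclude again by \eqref{eq:MR}. \qed

\begin{remark}
The equality statement of Theorem \ref{th:family} applies to these examples. Every Hanner polytope in $\R^d$ has an affinely regular $2d$-gon as a central section, and through every interior point of a $d$-simplex there is a section which is an affinely regular $(d+1)$-gon.
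\end{remark}

\begin{remark}
The homotopies of Proposition \ref{prop:push} pass to the quotient by rotations. So, in the space of convex bodies modulo orientation-preserving affine maps, the set $\{\PP<c\}$ with $p_N<c\le p_{N+1}$ has the weak homotopy type of the weighted projective space $\C\mathrm P(3,4,\dots,N)$. Crossing the level $p_N$ thus adds exactly one class to the rational homology, in degree $2N-6$, and removes none. This degree is the dimension of the space of $N$-gons modulo affine maps, on which the regular $N$-gon is the maximizer.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFZ} M. Alexander, M. Fradelizi, A. Zvavitch, Polytopes of maximal volume product, \emph{Discrete Comput. Geom.} 62 (2019), 583--600.

\bibitem{BMMR} K. J. B\"or\"oczky, E. Makai Jr., M. Meyer, S. Reisner, On the volume product of planar polar convex bodies --- lower estimates with stability, \emph{Studia Sci. Math. Hungar.} 50 (2013), 159--198.

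\bibitem{BIT} D. Burago, S. Ivanov, S. Tabachnikov, Topological aspects of the Dvoretzky theorem, \emph{J. Topol. Anal.} 2 (2010), 453--467.

\bibitem{Ca} C. Carath\'eodory, \"Uber den Variabilit\"atsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen, \emph{Rend. Circ. Mat. Palermo} 32 (1911), 193--217.

\bibitem{CLXX} S. Chen, Y. Li, D. Xi, Z.-F. Xu, The Mahler conjecture in three dimensions, arXiv:2605.09334.

\bibitem{FMZ} M. Fradelizi, M. Meyer, A. Zvavitch, Volume product, in \emph{Harmonic Analysis and Convexity}, De Gruyter, 2023, 163--222.

\bibitem{GP} A. Giannopoulos, M. Papadimitrakis, Isotropic surface area measures, \emph{Mathematika} 46 (1999), 1--13.

\bibitem{HHL} E. M. Harrell, A. Henrot, J. Lamboley, On the local minimizers of the Mahler volume, arXiv:1104.3663.

\bibitem{IS} H. Iriyeh, M. Shibata, Symmetric Mahler's conjecture for the volume product in the 3-dimensional case, \emph{Duke Math. J.} 169 (2020), 1077--1134.

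\bibitem{Ma} K. Mahler, Ein Minimalproblem f\"ur konvexe Polygone, \emph{Mathematica (Zutphen)} B 7 (1939), 118--127.

\bibitem{Mk1} V. V. Makeev, Planar sections of convex bodies and universal fibrations, \emph{J. Math. Sci. (N.Y.)} 119 (2004), 249--256.

\bibitem{Mk2} V. V. Makeev, Approximation of two-dimensional cross-sections of convex bodies by disks and ellipses, \emph{St. Petersburg Math. J.} 16 (2005), 1043--1049.

\bibitem{Me} M. Meyer, Convex bodies with minimal volume product in $\R^2$, \emph{Monatsh. Math.} 112 (1991), 297--301.

\bibitem{MR1} M. Meyer, S. Reisner, On the volume product of polygons, \emph{Abh. Math. Semin. Univ. Hambg.} 81 (2011), 93--100.

\bibitem{MR2} M. Meyer, S. Reisner, Ellipsoids are the only local maximizers of the volume product, \emph{Mathematika} 65 (2019), 500--504.

\bibitem{Mi} V. D. Milman, A few observations on the connections between local theory and some other fields, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 283--289.

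\bibitem{Mil} J. Milnor, On spaces having the homotopy type of a CW-complex, \emph{Trans. Amer. Math. Soc.} 90 (1959), 272--280.

\bibitem{OAI} OpenAI, \emph{The symmetric Mahler conjecture and its equality cases} and \emph{The Mahler conjecture for general convex bodies}, preprints, September 2026, github.com/openai/math.

\bibitem{P} C. M. Petty, Surface area of a convex body under affine transformations, \emph{Proc. Amer. Math. Soc.} 12 (1961), 824--828.

\bibitem{R} S. Reisner, Zonoids with minimal volume-product, \emph{Math. Z.} 192 (1986), 339--346.

\bibitem{RS} A. R\'enyi, R. Sulanke, \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten, \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 2 (1963), 75--84.

\bibitem{Sc} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
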